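\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\II}{\mathrm{II}}

\title{Generic Rigidity and Self-Calibration of Planar Multi-Robot Networks\\ under Arbitrary Linear Angle Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planar networks whose readings are bearing angles plus a known real linear function of unknown calibration parameters, such as headings, biases and drifts. For every such model, we prove an exact formula for the rank of the rigidity matrix at generic positions. The formula involves only linear algebra on the model and a family of \emph{clusters}: sets of robots whose shape is fixed up to a similarity or up to a M\"obius transformation. The second kind cannot be omitted, and no third kind exists. We also characterize the angles and calibration parameters that are locally determined. For rational models, the rank can be computed with zero error in expected polynomial time. The theorem holds equally for logarithmic ranges in place of angles, and this gives the rank of every bar-joint framework in $\R^3$ whose joints lie generically on a sphere. All results concern local determination at generic positions.
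\end{abstract}

\section{Introduction}

A team of robots can recover its shape from the directions in which its members see one another, provided that the right directions are measured. When all bearings are expressed in one frame, the planar answer is the count of Pollaczek-Geiringer and Laman \cite{Laman,Whiteley}. Lov\'asz and Yemini \cite{LY} wrote the corresponding rank as a sum over rigid components.

Real sensors do not share a frame. Zelazo, Franchi and Robuffo Giordano \cite{Zelazo} therefore gave each robot an unknown heading. Presenza, Colombo, Mas and Giribet \cite{Source} showed, for non-degenerate frameworks on directed graphs, that eliminating the orientations leaves exactly the angle rigidity problem. Their estimator and controller rest on the resulting rank condition, and they leave the recovery of relative orientations for future work.

Headings are only one kind of unknown. A camera may have a mounting offset, a marker may bias every bearing taken to it, and a gyroscope drifts. Each of these enters the readings linearly. This raises the general question behind the elimination in \cite{Source}: after an arbitrary linear family of unknowns is eliminated, what do the readings still determine?

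Graph conditions are known for undirected graphs in which all angles at each vertex are measured \cite{HJ,HJZS}. Dewar et al.\ \cite{Dewar} allowed one unknown rotation for each colour class of edges, solved the case of two classes, and conjectured the general one. Point-line frameworks \cite{JO} and coordinated frameworks \cite{SST} are related. These results do not cover a bearing that depends on several unknowns.

A second line of work comes from algebraic geometry. For a model with rational coefficients, the rank in question is the dimension of a coamoeba, and hence of an amoeba \cite{NS}. Draisma, Rau and Yuen \cite{DRY} express this dimension as a minimum over the infinitely many subtori of a torus, each term being itself the dimension of a variety. Finite formulas are known for linear spaces \cite{DEPRY,ADT}. Eliminating calibration parameters, however, replaces a linear space by a monomial image of it, to which those formulas do not apply.

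The main contribution of this paper is an answer for all real linear models in the plane. Let $P$ be the space of linear combinations of bearing angles that survive the elimination. Adjoin a point $\infty$ to the set of robots. For a set $A$, let $U_A$ be the space of angle combinations that depend only on the shape of $A$ up to M\"obius transformations. Theorem~\ref{thm:main} states that the generic rank of $P$ is
\begin{equation}\label{eq:main}
\rk P=\min_{\A}\Big\{2\sum_{A\in\A}(|A|-3)+\dim P-\dim\Big(P\cap\sum_{A\in\A}U_A\Big)\Big\},
\end{equation}
where $\A$ runs over families of sets with at least four elements. Sets containing $\infty$ are the familiar rigid components. Sets avoiding $\infty$ are rigid only up to a conformal map, and they are needed in general. The theorem also shows that angle chasing is complete: every locally determined combination of angles is a measured one plus combinations internal to clusters.

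The proof starts from the idea in \cite{DRY} that a rank defect is carried by a rational subspace. The main new step identifies that subspace. We split the second fundamental form of an associated variety into blocks, and use a compactness argument on $\overline M_{0,n+1}$ to show that each block is supported on a rigid set.

Section~\ref{sec:prelim} introduces models and clusters, and Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:apps} derives a self-calibration criterion, an algorithm, the three-dimensional result, and the form that the theorem takes for calibrated cameras. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes. Auxiliary lemmas are in the Appendix.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $V=\{1,\dots,n\}$, with $n\ge3$, index robots at distinct positions $p_v\in\R^2$. Let $\K$ be the set of unordered pairs in $V$. For $e=vw\in\K$, let $\theta_e$ be a local smooth branch of the direction of the line $p_vp_w$, and put $d_e=\|p_v-p_w\|$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. For a vector $u$ indexed by $\K$, the vector of its vertex sums is $(\partial u)_v=\sum_w u_{vw}$.

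\subsection{Linear Sensing Models}

Let $E$ be a list of pairs, with repetitions allowed. The readings are
\begin{equation}\label{eq:readings}
m=(\theta_e(p))_{e\in E}+N\psi,
\end{equation}
where $N$ is a known real matrix and $\psi$ is unknown. For $u\in\R^E$, let $\bar u\in\R^\K$ be obtained by adding the entries that belong to the same pair. A velocity $\dot p$ can be compensated by some $\dot\psi$ exactly when $\dot\theta$ is orthogonal to
\[
P=\{\bar u: N^\top u=0\}.
\]
Every subspace of $\R^\K$ arises in this way.

\begin{definition}
A \emph{model} is a subspace $P\subseteq\R^\K$. A \emph{flex} at $p$ is a velocity $\dot p$ with $\dot\theta\perp P$. The \emph{rank} $\rk P$ is the maximum, over $p$, of the codimension of the space of flexes. A vector $u\in\R^\K$ is \emph{identifiable} if $\rk(P+\R u)=\rk P$.
\end{definition}

The Jacobian of \eqref{eq:readings} has generic rank $\rk P+\operatorname{rank}N$. The planar model of \cite{Zelazo,Source} is $m_{ij}=\theta_{ij}-\psi_i$. A marker bias adds a term $\psi'_j$. Gyroscope drift replaces $\psi_i$ by $\psi_i+t\psi_i''$, with one vertex for each robot and sampling time $t$. Equal-angle constraints, bisectors and angles between circumcircles are also linear models.

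Fix a countable field $\Bbbk\subset\R$ over which $P$ is defined. A configuration is \emph{generic} if its coordinates are algebraically independent over $\Bbbk$. Almost every configuration is generic. There the rank is maximal, and infinitesimal determination is equivalent to local determination.

\subsection{Complex Coordinates}

Fix a generic $p$. Let $x_v\in\C$ be the point $p_v$ and let $y_v=\bar x_v$. The $2n$ numbers $x_v,y_v$ are algebraically independent over $\Bbbk$, and we treat them as independent complex variables. All vector spaces are complexified when necessary. Orient each pair and write $x_{vw}=x_v-x_w$. For $u\in\C^\K$, put
\[
d_xu=\sum_e u_e\frac{dx_e}{x_e},\qquad\text{identified with}\qquad\Big(\sum_w\frac{u_{vw}}{x_v-x_w}\Big)_{v\in V}\in\C^V .
\]
Then
\begin{equation}\label{eq:moments}
\langle d_xu,\mathbf 1\rangle=0,\qquad\langle d_xu,x\rangle=\sum_eu_e,\qquad\langle d_xu,x^2\rangle=\langle\partial u,x\rangle .
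\end{equation}
Since $2\mathrm i\,d\theta_e=dx_e/x_e-dy_e/y_e$, the row of the rigidity matrix given by $u$ is $R(u)=(d_xu,-d_yu)$. Thus $\rk P=\dim R(P)$. The space of \emph{stresses} is
\[
\Omega=\{\omega\in P: d_x\omega=d_y\omega=0\},\qquad \dim\Omega=\dim P-\rk P .
\]

\begin{remark}\label{rem:range}
Replacing $\theta_e$ by $\log d_e$ replaces $R(u)$ by $(d_xu,d_yu)$ and rotates every flex by a right angle. All ranks, stresses and clusters are therefore the same for logarithmic ranges as for angles.
\end{remark}

\subsection{Clusters}

Put $\hat V=V\cup\{\infty\}$, and let $A\subseteq\hat V$ have at least four elements. A velocity $\dot x\in\C^V$ is \emph{trivial on $A$} if it agrees on $A\cap V$ with a polynomial in $x_v$ of degree at most $2$, or at most $1$ when $\infty\in A$. These are the infinitesimal M\"obius transformations and the infinitesimal similarities, respectively. Let $C_A(x)\subseteq\C^V$ be the annihilator of these velocities. It has dimension $|A|-3$.

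Let $U_A$ consist of the vectors $u$ supported on pairs in $A\cap V$ that satisfy
\[
\textstyle\sum_eu_e=0\quad\text{if }\infty\in A,\qquad\qquad\partial u=0\quad\text{if }\infty\notin A .
\]
For a family $\A$ of such sets, write $U_\A=\sum_{A\in\A}U_A$.

\begin{definition}
The set $A$ is \emph{rigid} if every flex at the generic configuration is trivial on $A$. Equivalently, $C_A(x)\oplus C_A(y)\subseteq R(P)$. A \emph{cluster} is a maximal rigid set. It is \emph{Euclidean} if it contains $\infty$, and \emph{conformal} otherwise.
\end{definition}

\begin{lemma}\label{lem:clusters}
\textup{(i)} $R(U_A)=C_A(x)\oplus C_A(y)$. If $|A|=4$, then $R$ is injective on $U_A$.

\textup{(ii)} Let $C\subseteq\C^V$ be a subspace. The maximal sets $A$ with $|A|\ge4$ and $C_A(x)\subseteq C$ pairwise share at most two elements, and the sum of their spaces $C_A(x)$ is direct.
\end{lemma}

The proof is in Appendix~\ref{apx:lemmas}. By (i), $A$ is rigid exactly when $\rk(P+U_A)=\rk P$, so the clusters do not depend on the generic configuration. Part (ii) applies to the clusters, with $C$ the annihilator of all flexes. Infinitesimal angle rigidity in the sense of \cite{Source} means that $\hat V$ is a cluster.

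\section{Relation between Rank and Clusters}\label{sec:main}

The aim of this section is to show that every stress is a sum of vectors internal to clusters.

\subsection{The Rational Hull of the Stresses}

The \emph{rational hull} of a subspace of $\C^\K$ is the smallest subspace that contains it and is defined over $\Q$. The next lemma adapts the argument of \cite{DRY}. We need it for models that are not rational, and also for an auxiliary map.

\begin{lemma}\label{lem:hull}
Let $\Theta_e$ be $\log x_e-\log y_e$ for all $e$, or $y_e/x_e$ for all $e$. Let $Q\subseteq\C^\K$ be defined over $\Bbbk$, and let $\Psi$ be the $Q^*$-valued map $u\mapsto\langle u,\Theta\rangle$ near $(x,y)$. Let $S'$ be the rational hull of
\[
\{\omega\in Q:\langle\omega,d\Theta\rangle=0\text{ at }(x,y)\}.
\]
If $(\dot x,\dot y)\in\ker d\Psi$, then $\dot x$ is annihilated by $d_xS'$.
\end{lemma}

\begin{proof}
By genericity, $\Psi$ has constant rank near $(x,y)$. Its local fibre $F$ is a connected manifold with tangent space $\ker d\Psi$. The image of $d\Psi$ is constant along $F$, because it is the tangent space to the local image of $\Psi$.

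Hence, if $\langle\omega,d\Theta\rangle$ vanishes at $(x,y)$, it vanishes at every $(x',y')\in F$. For both choices of $\Theta$ this gives $d_{x'}\omega=0$. For the second choice, look at the coefficient of $dy$.

Let $Z$ be the Zariski closure of the projection of $F$ to the first factor, among configurations of distinct points. It is irreducible, and $d_{x'}\omega=0$ for all $x'\in Z$. By Lemma~\ref{lem:residue}, the vectors $u$ whose form $\sum u_e\,d\log x_e$ restricts to zero on $Z$ make up a rational subspace. This subspace therefore contains $S'$. It has a basis of integer vectors whose monomials $x^u=\prod x_e^{u_e}$ are constant on $Z$, hence on $F$. Differentiating along $F$ proves the claim.
\end{proof}

From now on, $S$ is the rational hull of $\Omega$, $P'=P\cap S$, and $\tau=\dim d_xS$. By \eqref{eq:moments}, the vectors of $S$ have sum zero. Near $x$, define
\[
\varphi(x')=\Big(u\mapsto\sum_eu_e\log x'_e\Big)\in S^* .
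\]
This map is invariant under affine changes of $x'$ and has constant rank $\tau$. Its local image is a manifold $X$, whose tangent space at $\varphi(x)$ we denote by $\T$. A vector $u\in S$ annihilates $\T$ exactly when $d_xu=0$.

Let $\II:\T\times\T\to S^*/\T$ be the second fundamental form of $X$. For any holomorphic map $f$ into $X$, at a point sent to $\varphi(x)$,
\[
\partial_s\partial_tf\equiv\II(\partial_sf,\partial_tf)\pmod\T .
\]

\begin{proposition}\label{prop:hull}
\textup{(a)} $R(P')=d_xS\oplus d_yS$.

\textup{(b)} There is $\sigma\in\T$ for which $\II(\sigma,\cdot)$ is injective.
\end{proposition}

\begin{proof}
(a) The stress space of $P'$ is $\Omega$. Apply Lemma~\ref{lem:hull} to $P'$ with the first choice of $\Theta$, and again with $x$ and $y$ exchanged. The annihilator of $R(P')$ is then annihilated by $d_xS\oplus d_yS$. This gives one inclusion, and $P'\subseteq S$ gives the other. In particular, $\dim\Omega=\dim P'-2\tau$.

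(b) Now take $\Theta_e=y_e/x_e$. Let
\[
\Omega_1=\{\omega\in P':\langle\omega,d\Theta\rangle=0\text{ at }(x,y)\},
\]
and let $S_1\subseteq S$ be its rational hull. We first show that $S_1=S$.

As an $S^*$-valued map, $\Theta$ is $(x,y)\mapsto d\varphi_x(y)$. It factors through the tangent bundle of $X$, so its rank is at most $2\tau$. Therefore
\[
\dim\Omega_1\ge\dim P'-2\tau=\dim\Omega .
\]
Put $P_1=P\cap S_1\supseteq\Omega_1$ and $\tau_1=\dim d_xP_1$, and apply Lemma~\ref{lem:hull} to $P_1$. If $(\dot x,\dot y)$ lies in the kernel, then $d_xP_1$ annihilates $\dot x$. If moreover $\dot x=0$, then $d_xP_1$ annihilates $\dot y$. So the rank is at least $2\tau_1$. On the other hand, $\dim R(P_1)\le2\tau_1$. Hence
\[
\dim\Omega\le\dim\Omega_1\le\dim P_1-2\tau_1\le\dim(\Omega\cap P_1).
\]
Thus $\Omega\subseteq S_1$, and $S_1=S$.

Take $\sigma=d\varphi_x(y)$ and suppose that $\II(\sigma,d\varphi_x(\dot x))=0$. Then some $\dot y$ satisfies $d^2\varphi_x(y,\dot x)+d\varphi_x(\dot y)=0$. This says that $(\dot x,\dot y)$ is in the kernel of the $S^*$-valued map $d\Theta$. Lemma~\ref{lem:hull}, applied to $P'$, shows that $d_xS_1=d_xS$ annihilates $\dot x$. That is, $d\varphi_x(\dot x)=0$.
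\end{proof}

By (b) and Lemma~\ref{lem:blocks}, there is a decomposition $\T=\bigoplus_\alpha\T_\alpha$ into nonzero, mutually $\II$-orthogonal \emph{blocks}. Its projectors $\pi_\alpha$ have the following property:
\begin{equation}\label{eq:blocks}
\text{if }\ \T=\T'+\T''\ \text{ and }\ \II(\T',\T'')=0,\ \text{ then each }\pi_\alpha\text{ vanishes on }\T'\text{ or on }\T''.
\end{equation}

\subsection{Blocks Are Supported on Rigid Sets}

Let $M=M_{0,n+1}$ be the space of $n$ distinct labelled points in $\C$ modulo affine maps. We use the following standard facts about its compactification $\overline M$ \cite{Knudsen,Keel}.
\begin{itemize}
\item It is smooth and projective over $\Q$. Its boundary has simple normal crossings, and its strata are defined over $\Q$.
\item The boundary components $D_B$ are indexed by the sets $B\subset V$ with $2\le|B|<n$. If $u$ is integral with sum zero, then $x^u$ has order $u(B)=\sum_{e\subseteq B}u_e$ along $D_B$.
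\item Near a point that lies on $D_B$ and on no other component, there are coordinates $(\varepsilon,a,b)$ with $D_B=\{\varepsilon=0\}$ and
\begin{equation}\label{eq:chart}
x_v=\varepsilon a_v\quad(v\in B),\qquad x_w=b_w\quad(w\notin B).
\end{equation}
Two of the $a_v$ and one of the $b_w$ are frozen. The $a_v$ are distinct, and the $b_w$ are distinct and nonzero.
\end{itemize}

\begin{proposition}\label{prop:structure}
Let $\F$ be the family of maximal sets $A$ with $|A|\ge4$ and $C_A(x)\subseteq d_xS$. Every member of $\F$ is rigid, and
\[
d_xS=\bigoplus_{A\in\F}C_A(x),\qquad S\subseteq U_\F .
\]
\end{proposition}

\begin{proof}
The members of $\F$ are rigid by Proposition~\ref{prop:hull}(a).

The monomials of an integer basis of $S$ define a map $\Phi$ from $M$ to a torus. This map is defined over $\Q$, and $\varphi$ is its logarithm. Let $Z$ be the irreducible component through $x$ of the fibre of $\Phi$, and let $\overline Z$ be its closure in $\overline M$.

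\smallskip
\emph{Step 1: $\Phi$ is regular along $\overline Z$.} Let $\omega\in\Omega$. Since $\omega$ annihilates $\T$, we have $d_{x'}\omega=0$ for $x'\in Z$ near $x$, and hence for all $x'\in Z$. The form $\sum\omega_e\,d\log x_e$ is a section of the logarithmic cotangent bundle of $\overline M$. By continuity, this section vanishes at every point of $\overline Z$.

If $\overline Z$ meets $D_B$, the residue $\omega(B)$ is therefore zero. This condition is rational, so $u(B)=0$ for all $u\in S$. Thus $\Phi$ extends to a torus-valued morphism near $\overline Z$, and it is constant on $\overline Z$.

\smallskip
\emph{Step 2: $\overline Z$ is smooth and transverse to the boundary.} Let $z\in\overline Z$ lie in the stratum $\Sigma$. A derivation $\delta$ of $\C$ over $\Q$, applied to the coordinates of $z$, gives a tangent vector $\delta z\in T_z\Sigma$. Since $\Phi$ is defined over $\Q$ and $\Phi(z)=\Phi(x)$,
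\[
d\Phi_z(\delta z)=\delta\Phi(z)=\delta\Phi(x)=d\Phi_x(\delta x).
\]
The coordinates of $x$ are algebraically independent, so $\delta x$ can be any vector. Hence $\Phi|_\Sigma$ has rank at least $\tau$ at $z$.

The rank of $\Phi$ never exceeds $\tau$. It follows that $\Phi$ has constant rank near $\overline Z$, that $\overline Z$ is smooth, and that $\overline Z$ is transverse to every stratum. By the constant rank theorem, the germ of the local image of $\Phi$ is locally constant along $\overline Z$. Since $\overline Z$ is connected, this germ is $X$ at every point, in logarithmic coordinates. In particular, $\T$, $\II$ and the blocks are the same at all points of $\overline Z$.

\smallskip
\emph{Step 3: a family of constant functions.} Put $g_v=\partial\varphi/\partial x_v$, which takes values in $\T$ along $Z$. Fix a block and a functional $q\in\T^*$ with $q=q\circ\pi_\alpha$. The functions
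\[
f_{vw}=q(g_v)\,q(g_w)\,(x_v-x_w)^2
\]
are affine invariant, so they are holomorphic on $Z$. We claim that they are constant.

Consider a point of $\overline Z$ that lies on exactly one component $D_B$, and use \eqref{eq:chart}. We let all the $a_v$ and $b_w$ vary when taking partial derivatives. By Step 1, $\varphi$ contains no term in $\log\varepsilon$. So it is holomorphic at $\varepsilon=0$, where it has the form $\varphi_1(a)+\varphi_2(b)$.

At a point of $\overline Z\cap D_B$, let $\T'$ be spanned by the vectors $\partial_{a_v}\varphi$, and $\T''$ by the vectors $\partial_{b_w}\varphi$. Step 2 gives $\T=\T'+\T''$. The mixed derivatives vanish, so $\II(\T',\T'')=0$. By \eqref{eq:blocks}, $q$ vanishes on $\T'$ or on $\T''$. Both alternatives are analytic conditions on the smooth divisor $\overline Z\cap D_B$. Hence one of them holds throughout a connected neighbourhood in that divisor.

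By transversality, $\varepsilon$ is a local coordinate on $\overline Z$. Moreover, $g_v=\varepsilon^{-1}\partial_{a_v}\varphi$ for $v\in B$, and $g_w=\partial_{b_w}\varphi$ for $w\notin B$. There are two cases.
\begin{itemize}
\item If $q$ vanishes on $\T'$, then all the functions $q(g_v)$, $v\in V$, are holomorphic.
\item If $q$ vanishes on $\T''$, then $q(g_v)=O(\varepsilon^{-1})$ for $v\in B$, and $q(g_w)=O(\varepsilon)$ for $w\notin B$. Also, $(x_v-x_{v'})^2=O(\varepsilon^2)$ for $v,v'\in B$.
\end{itemize}
In both cases every $f_{vw}$ is holomorphic near the point. The remaining boundary points have codimension at least two in $\overline Z$, again by transversality. So $f_{vw}$ extends to the compact connected manifold $\overline Z$, and is constant.

\smallskip
\emph{Step 4: the support of a block.} At $x$, define
\[
V_\alpha=\{v:\pi_\alpha g_v\ne0\},\qquad C_\alpha=\{(q(g_v))_{v\in V}:q=q\circ\pi_\alpha\}.
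\]
Then $d_xS=\bigoplus_\alpha C_\alpha$. Each $C_\alpha$ is nonzero, is supported on $V_\alpha$, and annihilates $\mathbf1$ and $x$.

Choose $q=q\circ\pi_\alpha$ with $q(g_v)\ne0$ for all $v\in V_\alpha$. Let $\dot x\in\ker d\varphi_x$, so that $\dot x$ is tangent to the fibre. Differentiating $\log f_{vw}$ along $\dot x$ gives numbers $h_v$ with
\[
\dot x_v-\dot x_w=(h_v+h_w)(x_v-x_w)\qquad(v,w\in V_\alpha).
\]
Summing around a triangle shows that its three points $(x_v,h_v)$ are collinear. Thus $h_v$ is an affine function of $x_v$, and
\[
\dot x_v=c_2x_v^2+c_1x_v+c_0\qquad(v\in V_\alpha).
\]
If $C_\alpha$ annihilates $x^2$, put $A_\alpha=V_\alpha$. Otherwise $c_2=0$, because $C_\alpha$ annihilates $\dot x$, and we put $A_\alpha=V_\alpha\cup\{\infty\}$. In both cases $|A_\alpha|\ge4$, since $C_\alpha\neq0$, and every vector of $\ker d\varphi_x$ is trivial on $A_\alpha$. Therefore
\[
C_\alpha\subseteq C_{A_\alpha}(x)\subseteq d_xS .
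\]
Each $A_\alpha$ thus lies in a member of $\F$. Together with Lemma~\ref{lem:clusters}(ii), this proves the decomposition of $d_xS$.

\smallskip
\emph{Step 5: splitting a stress.} Let $\omega\in\Omega$, and let $H$ be the Hessian of $\langle\omega,\varphi\rangle$ at $x$. Its off-diagonal entries are $H_{vw}=\omega_{vw}/(x_v-x_w)^2$. Since $\omega$ annihilates $\T$,
\[
H=\sum_\alpha H^\alpha,\qquad H^\alpha_{vw}=\langle\omega,\II(\pi_\alpha g_v,\pi_\alpha g_w)\rangle .
\]
Each $H^\alpha$ is symmetric, with rows in $C_\alpha$. Put $\omega^\alpha_{vw}=H^\alpha_{vw}(x_v-x_w)^2$. Then $\omega=\sum_\alpha\omega^\alpha$, and $\omega^\alpha$ is supported on pairs in $V_\alpha$.

Because $H^\alpha$ annihilates $\mathbf1$ and $x$, we have $\partial\omega^\alpha=H^\alpha x^2$. This vector has sum zero, and it vanishes if $\infty\notin A_\alpha$. Hence $\omega^\alpha\in U_{A_\alpha}$. We conclude that $\Omega\subseteq U_\F$. As $U_\F$ is rational, $S\subseteq U_\F$.
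\end{proof}

\subsection{The Rank Formula}

\begin{theorem}\label{thm:main}
Let $P\subseteq\R^\K$ be any model, and let $\A^*$ be its family of clusters.
\begin{enumerate}
\item[\textup{(i)}] Formula \eqref{eq:main} holds, with the minimum taken over all families, possibly empty, of subsets of $\hat V$ with at least four elements.
\item[\textup{(ii)}] The minimum is attained by $\A^*$, and $\sum_{A\in\A^*}(|A|-3)\le n-2$.
\item[\textup{(iii)}] A vector $u\in\R^\K$ is identifiable if and only if $u\in P+U_{\A^*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any family $\A$, Lemma~\ref{lem:clusters}(i) gives
\[
\rk P\le\rk(P+U_\A)\le2\sum_{A\in\A}(|A|-3)+\dim\big((P+U_\A)/U_\A\big).
\]
The right-hand side is the expression in \eqref{eq:main}.

Now put $\tilde P=P+U_{\A^*}$. By Lemma~\ref{lem:clusters}(i), $R(\tilde P)=R(P)$. So $\tilde P$ has the same rank and the same clusters as $P$. Proposition~\ref{prop:structure}, applied to $\tilde P$, shows that all its stresses lie in $U_{\A^*}$. Therefore
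\[
\rk P=\rk\tilde P=\rk U_{\A^*}+\dim(\tilde P/U_{\A^*}).
\]
By Lemma~\ref{lem:clusters}, $\rk U_{\A^*}=2\sum_{A\in\A^*}(|A|-3)$. The independent spaces $C_A(x)$ lie in $C_{\hat V}(x)$, which has dimension $n-2$. This proves (i) and (ii).

Every vector of $\tilde P$ is identifiable. Conversely, let $u$ be identifiable. Then $P+\R u$ has the same rank and the same clusters as $P$. Applying (ii) to both models gives $\dim(\tilde P+\R u)=\dim\tilde P$, so $u\in\tilde P$.
\end{proof}

Formula \eqref{eq:main} has the same form as the rank formulas for planar rigidity \cite{LY} and for the $C^1_2$-cofactor matroid \cite{CJT}: outside the clusters, all constraints are independent.

\section{Localization and Self-Calibration}\label{sec:apps}

\subsection{Identifiable Parameters}

The following criterion decides, in particular, which relative orientations $\psi_i-\psi_j$ are locally recoverable in the planar setting of \cite{Source}. It does not require the whole network to be rigid.

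\begin{corollary}
In \eqref{eq:readings}, a linear function $c^\top\psi$ is locally determined at generic positions if and only if some $u\in\R^E$ satisfies $N^\top u=c$ and $\bar u\in U_{\A^*}$.
\end{corollary}

\begin{proof}
Taking $\dot p=0$ shows that $c$ must vanish on $\ker N$, so that $c=N^\top u_0$ for some $u_0$. When $\dot m=0$, we have $c^\top\dot\psi=-\langle\bar u_0,\dot\theta\rangle$. Thus $c^\top\psi$ is determined exactly when $\bar u_0$ is identifiable. Apply Theorem~\ref{thm:main}(iii), and adjust $u_0$ by an element of $\ker N^\top$.
\end{proof}

\subsection{A Zero-Error Test}

Evaluation at a random configuration can certify a lower bound on the generic rank. The clusters supply the matching upper bound.

\begin{corollary}
Given a rational basis of $P$, one can compute $\rk P$, together with certificates for both bounds, with zero error in expected polynomial time.
\end{corollary}

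\begin{proof}
Choose random distinct integer positions. At these positions, compute the rank of $P$, and that of $P+U_Q$ for every four-element set $Q\subseteq\hat V$. Keep the sets $Q$ that do not raise the rank, and repeatedly merge sets that share three elements. Evaluate the expression in \eqref{eq:main} on the resulting family. Stop if it equals the computed rank of $P$, and otherwise repeat.

The two numbers are a lower and an upper bound for $\rk P$, so the output is always correct. If all the computed ranks have their generic values, the family is $\A^*$, and the algorithm stops by Theorem~\ref{thm:main}(ii). This requires $O(n^4)$ nonzero polynomials of polynomial degree to be nonzero at the chosen point. By the Schwartz--Zippel lemma, that happens with probability at least $1/2$ in a box of polynomial size.
\end{proof}

\subsection{Unknown Gains and Frameworks on a Sphere}

An idealized signal-strength model with one unknown gain per robot is $m_{vw}=\log d_{vw}+\psi_v+\psi_w$, for $vw$ in a simple graph $(V,E)$. By Remark~\ref{rem:range}, Theorem~\ref{thm:main} applies to it with $P=U_V\cap\R^E$. The stresses of this model are those of a three-dimensional framework.

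\begin{corollary}\label{cor:sphere}
Let $(V,E)$ be a simple graph with $n\ge4$. Place its vertices generically on a sphere in $\R^3$, and regard it as a bar-joint framework whose joints may move freely in $\R^3$. The rank of its rigidity matrix is
\[
|E|-\max_{\A}\Big\{\dim(U_\A\cap\R^E)-2\sum_{A\in\A}(|A|-3)\Big\},
\]
where $\A$ runs over families of subsets of $V$ with at least four elements.
\end{corollary}

\begin{proof}
Take $P=U_V\cap\R^E$ and write $s_e=\omega_e/d_e^2$. Then $\omega$ is a stress of $P$ exactly when, for all $v$,
\[
\sum_ws_{vw}(p_v-p_w)=0\qquad\text{and}\qquad\sum_ws_{vw}d_{vw}^2=0 .
\]
Given the first equation, the second is equivalent to $\sum_ws_{vw}(\|p_v\|^2-\|p_w\|^2)=0$. So $s$ is an equilibrium stress of the points $(p_v,\|p_v\|^2)\in\R^3$. The paraboloid is projectively equivalent to the sphere, and the dimension of the stress space is projectively invariant \cite{Whiteley}.

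The field $\dot x=x^2$ is a flex of $P$, so no cluster contains $\infty$. For families of subsets of $V$, we have $P\cap U_\A=\R^E\cap U_\A$. The formula now follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Calibrated Cameras}

Suppose finally that each reading involves one heading: $m_e=\theta_e-\psi_{c(e)}$, for a colouring $c$ of $E$. In this special case the conformal clusters carry no additional obstruction, and the formula reduces to a count.

For $F\subseteq E$, let $\chi(F)$ be the number of colours in $F$, and let $r(F)$ be its rank in the planar rigidity matroid. The latter is also the generic rank of the Jacobian of $(\theta_e)_{e\in F}$ \cite{Whiteley}.

\begin{corollary}\label{cor:count}
The readings $m_e=\theta_e-\psi_{c(e)}$ have independent differentials at generic positions if and only if $|F|\le r(F)+\chi(F)-1$ for every nonempty $F\subseteq E$.
\end{corollary}

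\begin{proof}
The column space of the Jacobian of $F$ is the sum of two spaces: the turning rates $\dot\theta|_F$, and the vectors constant on colours. They have dimensions $r(F)$ and $\chi(F)$, and both contain $\mathbf1$. This proves necessity.

For sufficiency, let $F$ be a minimal dependent set, with dependence $\omega$. We show that the turning rates $\lambda=\dot\theta$ of every flex of $F$ are constant on $F$. The two spaces then meet only in the constants, so $|F|=r(F)+\chi(F)$, and the count fails.

Call two pairs in $\K$ equivalent if their turning rates agree in every flex of $F$. Let $P$ consist of the vectors with sum zero on each equivalence class. This model is rational, so $S\subseteq P$, and it has the same flexes as $F$. Also, $\bar\omega\in\Omega$.

Take $\F$ from Proposition~\ref{prop:structure}. By conjugation, $d_yS=\bigoplus_\F C_A(y)$. So every stress is a sum of vectors $\omega^A\in U_A$, $A\in\F$, with $R(\omega^A)=0$. These vanish when $|A|=4$. Hence $S$ lies in the sum of the $U_A$ with $|A|\ge5$, and the decomposition of $d_xS$ shows that every member of $\F$ has at least five elements.

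Let $\mathcal I\subseteq\F$ consist of the members that contain two inequivalent pairs. Suppose that $\mathcal I$ is empty. Then $\lambda$ is constant on each member of $\F$, so $R(\lambda\bar\omega)=0$. Thus $\lambda\omega$ is another dependence of $F$, and $\lambda$ is constant on $F$ by minimality. It remains to rule out $\mathcal I\ne\emptyset$.

A member $A\in\mathcal I$ avoids $\infty$. On it, every flex has $\lambda_{vw}=h^A_v+h^A_w$ with $h^A\in\operatorname{span}(\mathbf1,x,y)|_A$. For nonempty $J\subseteq\mathcal I$, let $K_J$ be the space of tuples $(u^A)_{A\in J}$, with $u^A$ supported on pairs in $A$, such that $\sum u^A\in P$. Let $\partial$ act on each component.

\emph{Claim: if a tuple in $K_J$ has every $\partial u^A$ orthogonal to $\mathbf1,x,y$, then every $\partial u^A$ is zero.}

By \eqref{eq:moments}, $R(u^A)\in C_A(x)\oplus C_A(y)$. By Proposition~\ref{prop:hull}(a), $\sum u^A$ differs from a vector of $S$ by a stress. Hence $\sum u^A=\sum_{A\in\F}w^A$ with $w^A\in U_A$. Put $z^A=u^A-w^A$, where $u^A=0$ for $A\notin J$. Then $\sum z^A=0$, and directness gives $R(z^A)=0$ for each $A$.

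Suppose that some $z^A$ is nonzero. For each such $A$, let $V_A$ be the vertex set of the support of $z^A$. No three positions are collinear, so this support has minimum degree at least three. Each of its pairs lies in the support of another $z^B$, and two members of $\F$ share at most two elements. So each vertex of $\bigcup V_A$ lies in at least four of the sets $V_A$. Consequently,
\[
\Big|\bigcup V_A\Big|\le\tfrac14\sum|V_A|\le\sum(|V_A|-3).
\]
This is impossible, because the spaces $C_{V_A}(x)\subseteq C_A(x)$ are independent and lie in a space of dimension $|\bigcup V_A|-3$. Thus $u^A=w^A\in U_A$, which proves the claim.

By the claim, $\partial K_J$ embeds in the dual of $\bigoplus_{A\in J}\operatorname{span}(\mathbf1,x,y)|_A$. It annihilates the constant tuple, and also the tuple $(h^A)$ of a flex that is nonconstant on a member of $J$. Hence $\dim\partial K_J\le3|J|-2$. Lemma~\ref{lem:count} now gives
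\[
\dim(K_{\mathcal I}\cap\ker\partial)\le2\sum_{A\in\mathcal I}(|A|-3)-2 .
\]
However, $U_A\subseteq P$ for $A\in\F\setminus\mathcal I$. So the $\mathcal I$-components of any vector of $S$ form a tuple in $K_{\mathcal I}\cap\ker\partial$. By Proposition~\ref{prop:hull}(a), these tuples map onto $\bigoplus_{A\in\mathcal I}(C_A(x)\oplus C_A(y))$, which has dimension $2\sum_{A\in\mathcal I}(|A|-3)$. This is a contradiction.
\end{proof}

By the matroid union theorem \cite{Edmonds}, this count can be tested in deterministic polynomial time. It says that, for each colour, one obtains a Laman-independent set by deleting at most one edge of every other colour. This is the condition of \cite[Conjecture 3.6]{Dewar}. Colouring arcs by their tails gives the case of directed sensing graphs in $\mathrm{SE}(2)$.

\section{Examples}\label{sec:examples}

\emph{Conformal clusters are necessary.} Let five robots read $\theta_{vw}+\psi_v+\psi_w$ for all ten pairs. Then $P=U_V$ has dimension $5$ and rank $4$. No family whose members all contain $\infty$ attains the value $4$ in \eqref{eq:main}. If $\sum(|A|-3)=1$, this would require $\dim(P\cap U_\A)\ge3$, whereas $\dim U_\A=2$. If $\sum(|A|-3)=2$, it would require $P\subseteq U_\A$, but neither one $K_4$ nor two triangles cover all ten pairs.

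\emph{Clusters may cooperate through an unmeasured pair.} Glue two copies of $K_5$ along an edge and delete that edge, which gives the double banana. In Corollary~\ref{cor:sphere}, the two five-element sets give $\dim(U_\A\cap\R^E)=5+5-1=9$. There is therefore a stress, since $9>4+4$.

\emph{The sphere differs from general position.} For $K_{4,6}$, the family $\{V\}$ gives $\dim(U_V\cap\R^E)=24-9=15$, which exceeds $2(10-3)$. The graph has exactly $3n-6$ edges, so it is infinitesimally flexible when its joints lie on a sphere. This agrees with the theorem of Bolker and Roth on quadrics \cite{BR}.

\section{Conclusions and Future Work}\label{sec:conclusions}

For generic planar networks, every dependence among linear angle readings is explained by Euclidean and conformal clusters. The same clusters determine which angles and calibration parameters can be recovered locally.

Three problems are not settled here. First, the test for general models is randomized, although its answer is certified, and we have no deterministic polynomial-time version. Second, the results do not decide global uniqueness of the positions. Third, the proof covers planar readings that are all angles or all logarithmic ranges. It covers neither mixtures of the two nor bearings in $\mathrm{SE}(3)$.

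\appendix
\section{Appendix}

\subsection{Auxiliary Lemmas}\label{apx:lemmas}

We use the following result of Jord\'an and Kaszanitzky \cite[Theorem 3.3]{JK}; see also \cite[Proposition 2.4]{BELL}.
\begin{quote}
Let $Q_1,\dots,Q_k$ be four-element sets of generic points of the projective line. If every nonempty index set $J$ satisfies $|\bigcup_{j\in J}Q_j|\ge|J|+3$, then the differentials of their cross-ratios are linearly independent.
\end{quote}
The statement in \cite{BELL} is for families of maximum size. The count defines a matroid, so every family satisfying it extends to one of that size.

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
Two trivial fields that agree on three elements of $\hat V$ coincide, where agreeing at $\infty$ means that both have degree at most one. Hence
\begin{equation}\label{eq:merge}
C_A(x)+C_B(x)=C_{A\cup B}(x)\qquad\text{if }|A\cap B|\ge3 .
\end{equation}

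(i) One inclusion follows from \eqref{eq:moments}. Let $|A|=4$, and let $s$ be its cross-ratio. Then $ds$ spans $C_A$, and the exponent vectors of $s$ and $1-s$ span $U_A$. Since $s(x)\ne s(y)$, their images under $R$ are independent. The general case follows from \eqref{eq:merge}.

(ii) The first assertion follows from \eqref{eq:merge}. In each maximal set $A$, fix a triple, and form $|A|-3$ quadruples by adding each remaining element to it. Their cross-ratio differentials form a basis of $C_A(x)$. It suffices to show that all these quadruples together satisfy the count above.

Otherwise, take a minimal violating family $J$, with union $B$. Removing one quadruple leaves a family that satisfies the count. Therefore $|B|=|J|+2$, and the remaining $|B|-3$ differentials span $C_B(x)$. So $C_B(x)\subseteq C$, and $B$ lies in one maximal set. By the first assertion, all quadruples in $J$ were chosen from that set. But the quadruples chosen from a single set satisfy the count, a contradiction.
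\end{proof}

\begin{lemma}\label{lem:residue}
Let $Z$ be an irreducible variety of configurations of distinct points in $\C$. The vectors $u\in\C^\K$ for which $\sum u_e\,d\log x_e$ restricts to zero on the smooth part of $Z$ are spanned by integer vectors $u$ with $x^u$ constant on $Z$.
\end{lemma}

\begin{proof}
Take a smooth projective model of $Z$. If the form vanishes, then so does its residue $\sum_eu_e\operatorname{ord}_D(x_e)$ along every prime divisor $D$. These are linear equations with integer coefficients. An integer solution gives a rational function $x^u$ without zeros or poles, which is constant.
\end{proof}

The next argument is a version of the commutativity of the centre of a form, due to Harrison \cite{Harrison}.

\begin{lemma}\label{lem:blocks}
Let $\II$ be a symmetric vector-valued bilinear map on a finite-dimensional complex space $\T$. If $\II(\sigma,\cdot)$ is injective for some $\sigma$, then $\T$ has an $\II$-orthogonal decomposition satisfying \eqref{eq:blocks}.
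\end{lemma}

\begin{proof}
Consider all projectors $\pi$ with $\II(\pi a,b)=\II(a,\pi b)$ for all $a,b$. Any two of them satisfy
\[
\II(a,\pi\pi'a)=\II(\pi a,\pi'a)=\II(a,\pi'\pi a).
\]
The map $\II(a,\cdot)$ is injective for a dense set of $a$, so the projectors commute. Let the $\T_\alpha$ be their joint eigenspaces. Two distinct ones are separated by some projector, and are therefore orthogonal.

Suppose that $\T=\T'+\T''$ with $\II(\T',\T'')=0$. Then $\T'\cap\T''$ is orthogonal to $\sigma$, and so is zero. The projector onto $\T'$ along $\T''$ belongs to our family. Hence $\T'$ and $\T''$ are complementary sums of blocks.
\end{proof}

\subsection{A Counting Lemma}

Let $\mathcal I$ be a nonempty finite family of sets, each with at least five elements. A \emph{slot} is a pair $(A,e)$ with $A\in\mathcal I$ and $e$ a two-element subset of $A$. Suppose that the slots are partitioned into classes. For $J\subseteq\mathcal I$, let $K_J$ be spanned by the differences of equivalent slots of members of $J$. Define $\partial(A,vw)=(A,v)+(A,w)$, and put $\kappa(J)=\dim K_J$ and $\rho(J)=\dim\partial K_J$.

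\begin{lemma}\label{lem:count}
If $\rho(J)\le3|J|-2$ for every nonempty $J\subseteq\mathcal I$, then
\[
\kappa(\mathcal I)-\rho(\mathcal I)\le2\sum_{A\in\mathcal I}(|A|-3)-2 .
\]
\end{lemma}

\begin{proof}
We prove by induction on $|J|$ that
\[
\kappa(J)-2\rho(J)\le\sum_{A\in J}(2|A|-9).
\]
Adding $\rho(\mathcal I)\le3|\mathcal I|-2$ then gives the lemma.

For a connected simple graph on $k$ vertices, the vectors $\partial e$ have rank $k-1$ if the graph is bipartite, and $k$ otherwise. Hence a simple graph of rank at most $d=0,1,2,3,4,5$ has at most $0,1,2,4,6,10$ edges, respectively.

Each $\rho(\{A\})$ is at most $1$. Choose a basis of $\partial K_J$ consisting of images of differences of two slots. Include a difference internal to $A$ whenever $\rho(\{A\})=1$. These differences have fewer than $6|J|$ ends in total, so some $A\in J$ carries at most five.

Let $d$ be the dimension of the projection of $\partial K_J$ to the coordinates of $A$. Let $s$ be the number of classes with slots in both $A$ and $J\setminus\{A\}$. For each such slot $(A,e)$, the vector $\partial e$ lies in that projection. Moreover,
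\[
\rho(J)-\rho(J\setminus\{A\})\ge d,\qquad\kappa(J)-\kappa(J\setminus\{A\})=\kappa(\{A\})+s .
\]

If $\rho(\{A\})=0$, then $\kappa(\{A\})=0$ and $d\le5$, so $s\le2d$. The increment of $\kappa-2\rho$ is at most $0\le2|A|-9$.

If $\rho(\{A\})=1$, then $1\le d\le4$ and $s\le2d-2$. For $d=1$ this holds because the projection is spanned by a vector with sum zero. All differences internal to $A$ have proportional images. So either they all have the form $\pm(vw-v'w)$ with $v,v'$ fixed, or there is only one up to sign. Thus $\kappa(\{A\})\le|A|-2$, and the increment is at most $|A|-4\le2|A|-9$.
\end{proof}

\end{document}
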